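\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage{cite}

\newtheorem{mythm}{Theorem}
\newtheorem{myprob}{Problem}
\newtheorem{mylem}{Lemma}

\def\M{\mathcal{M}}
\def\E{\mathbb{E}}
\def\one{\mathbf{1}}

\title{A Short Proof for Entropy Rate Maximization of Markov Decision
Processes under Linear Temporal Logic Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the problem, posed by Chen, Li and Yin, of maximizing the entropy
rate of a finite Markov decision process (MDP) that must satisfy a linear
temporal logic task with probability one. We give a short proof of their main
result: if the task is feasible, then a stationary policy on the product with
a deterministic Rabin automaton is optimal, and it can be obtained from
polynomially many convex programs. The proof conditions on the accepting end
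component in which the path settles, and then reads the policy off one linear
program. For rational transition probabilities, a policy that satisfies the
task with probability one and is $\epsilon$-optimal is found in time
polynomial in the size of the product and in $\log(1/\epsilon)$. The same
argument shows that the original level-based algorithm is correct whenever its
levels cover the state space and define sub-MDPs. Two four-state examples show
that this property, asserted for all MDPs in the original work, can fail. Our
construction does not need it.
\end{abstract}

\begin{IEEEkeywords}
Markov Decision Process, Entropy Rate, Linear Temporal Logic, Optimal
Stopping.
\end{IEEEkeywords}

\section{Introduction}

\subsection{Motivations}
\IEEEPARstart{A}{n} agent that performs a persistent task in view of an
adversary should be both reliable and hard to predict. Chen, Li and
Yin~\cite{CLY} formalized this for finite Markov decision processes (MDPs).
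The agent must satisfy a linear temporal logic (LTL) formula with probability
one (w.p.1), and subject to this it maximizes the entropy rate of its state
sequence. Their main result is that an optimal policy can be taken stationary
on the product MDP and can be synthesized efficiently.

Their proof has three parts. A truncation of policies, followed by a reduction
to total reward problems, shows that stationary policies suffice. Perturbation
theory of Markov chains shows that an optimal chain in a communicating MDP is
irreducible. Finally, the states are sorted into levels, and policies are
optimized and fused one level at a time. We show that all three devices can be
dispensed with.

\subsection{Our Results}
Let $h_j$ be the value of the convex program of~\cite{CLY} on the $j$-th
accepting maximal end component. Our proof has three steps.
\begin{enumerate}
\item Every maximizer of this program uses all edges of its component, by
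concavity. So $h_j$ is attained while the task is satisfied.
\item Under any policy that satisfies the task w.p.1, the path settles in a
random component $J$. Revealing $J$ costs a bounded number of bits, and it
follows that the entropy rate is at most $\E[h_J]$.
\item One linear program bounds $\E[h_J]$, and its tight constraints define a
stationary policy that attains the bound.
\end{enumerate}
This proves existence and synthesis at once, for every finite product MDP in
which the task is feasible (Theorem~\ref{thm:main}). Optimality holds against
all history-dependent policies. As in~\cite{CLY}, polynomial running time
refers to solving the convex programs to a prescribed accuracy.
Theorem~\ref{thm:time} makes this precise for rational data.

One point concerns the statement in~\cite{CLY} and not only its proof. The
final theorem there says that a particular level-based algorithm returns an
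optimal policy. That algorithm presupposes that the levels cover all states
and define sub-MDPs. We prove it correct under this property
(Theorem~\ref{thm:level}), and we show that without the property it can be
undefined or suboptimal. For this reason the unrestricted result is stated for
our simpler algorithm.

\subsection{Related Works}
Chen and Han~\cite{CH} studied the computation of the maximum entropy rate
without a task. Savas et al.~\cite{Savas} maximized total entropy under
temporal logic constraints. The closest work is~\cite{CLY}, and we know of no
other proof of its main result. The convex program of
Section~\ref{sec:comm}, the irreducibility of its solution, and the idea of
exploiting the infinite slope of entropy at zero are all due to~\cite{CLY}. We
apply that idea to state-action frequencies instead of policies, so that no
stationary distribution has to be differentiated.

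Our other tools are also known. Evaluating the end components first and then
solving one global problem is a common scheme; it is used for ratio objectives
in~\cite{CYLY}. Limits of expected frequencies are standard for average
rewards~\cite{Put,BBCFK}, and a uniformly random time index is standard in
information theory~\cite{CT}. Our linear program computes a least
superharmonic majorant, as in optimal stopping~\cite{Dynkin} and maximal
reachability~\cite{BK}. Ranking overlapping end components is a familiar way
to obtain memoryless policies; cf.~\cite{CdAH}. Our contribution is the short
route through these tools, in particular Lemma~\ref{lem:upper}, which treats
arbitrary policies and overlapping components in one step.

\subsection{Organization}
Sections~\ref{sec:pre} and~\ref{sec:prob} fix the notation and the problem.
Sections~\ref{sec:comm}, \ref{sec:upper} and~\ref{sec:gen} carry out the three
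steps. Section~\ref{sec:case} contains the examples, and
Section~\ref{sec:con} concludes. The Appendix treats the level-based algorithm
and is not needed for Theorems~\ref{thm:main} and~\ref{thm:time}.

\section{Preliminary}\label{sec:pre}

\subsection{Markov Decision Processes}
An MDP $\M$ has a finite state set $S$, a finite non-empty action set $A(s)$
at each state, and transition probabilities $P(t\mid s,a)$. For
$v:S\to\mathbb{R}$ we write
\[
P_av(s)=\sum_{t}P(t\mid s,a)v(t).
\]
A \emph{policy} chooses actions, possibly at random and depending on the whole
history. Together with an initial state $s_0$, it generates states
$X_0=s_0,X_1,\dots$ and actions $U_0,U_1,\dots$. A \emph{stationary} policy
$\mu$ chooses $a$ at $s$ with a fixed probability $\mu(s,a)$. It induces a
Markov chain with matrix $\mathbb{P}^\mu_{s,t}=\sum_a\mu(s,a)P(t\mid s,a)$.

A \emph{sub-MDP} is a non-empty set of states, each with a non-empty subset of
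its actions, such that none of these actions can lead out of the set. It has
an \emph{edge} $(s,t)$ if $P(t\mid s,a)>0$ for one of its state-action pairs
$(s,a)$. An \emph{end component} is a sub-MDP whose graph is strongly
connected. One that is maximal under inclusion is called an MEC. We use the
following basic fact~\cite{deAlfaro,BK}: \emph{under any policy, w.p.1 the
state-action pairs that occur infinitely often form an end component.} The
reason is that a pair used infinitely often produces each of its possible
successors infinitely often, w.p.1.

\subsection{Entropy Rate of Stochastic Processes}
Let $H$ denote Shannon entropy, with logarithms to base~$2$. We use the chain
rule and the fact that conditioning does not increase entropy~\cite{CT}. The
\emph{entropy rate} of a policy $\mu$ from $s_0$ is
\[
\nabla H(s_0,\mu)=\limsup_{n\to\infty}\frac1n H(X_0,\dots,X_n).
\]
Let $\mu$ be stationary, and let $L(s)$ be the entropy of row $s$ of
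$\mathbb{P}^\mu$. Then $H(X_0,\dots,X_n)=\sum_{k<n}\E[L(X_k)]$. By the ergodic
theorem for finite chains, the upper limit is a limit and
\begin{equation}\label{eq:chain}
\nabla H(s_0,\mu)=\sum_D\Pr(\text{enter }D)\sum_{s\in D}\pi_D(s)L(s).
\end{equation}
Here $D$ ranges over the recurrent classes and $\pi_D$ is the stationary
distribution of $D$. The inner sum is the entropy rate of $D$.

\subsection{Linear Temporal Logic and Product MDPs}
An LTL formula $\varphi$ can be translated into a deterministic Rabin
automaton~\cite{BK}. The product of an MDP with this automaton has the same
paths, up to a bijection, and hence the same entropies. As in~\cite{CLY}, from
now on $\M$ is the product. It carries a set $Acc$ of pairs $(B_i,G_i)$ of
subsets of $S$. A set of states is \emph{accepting} if, for some $i$, it
avoids $B_i$ and meets $G_i$. A path satisfies $\varphi$ exactly when the
states it visits infinitely often form an accepting set. Let
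$\Pi^\varphi(s_0)$ be the set of policies that satisfy $\varphi$ w.p.1 from
$s_0$.

An \emph{accepting maximal end component} (AMEC) is an end component that is
maximal among those with an accepting state set. We list the AMECs as
$C_1,\dots,C_m$, with state sets $S_1,\dots,S_m$. They may overlap. Each is,
for some $i$, a maximal one among the end components avoiding $B_i$. Hence
$m\le|S|\,|Acc|$, and the usual MEC decomposition finds them in polynomial
time~\cite{BK}.

Let $\mu\in\Pi^\varphi(s_0)$. W.p.1 the pairs that occur infinitely often form
an accepting end component, which lies in some $C_j$. Let $J$ be the least
such index. Then w.p.1
\begin{equation}\label{eq:J}
(X_k,U_k)\text{ is a pair of }C_J\text{ for all large }k.
\end{equation}

\section{Problem Formulation}\label{sec:prob}

\begin{myprob}[\bf Entropy Rate Maximization~\cite{CLY}]\label{prob}
Given $\M$ and $s_0$, find a policy in $\Pi^\varphi(s_0)$ that maximizes
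$\nabla H(s_0,\cdot)$ over $\Pi^\varphi(s_0)$.
\end{myprob}

In~\cite{CLY} the competitors are the Markov policies whose entropy rate
exists as a limit. Stationary policies belong to that class, so a stationary
solution of Problem~\ref{prob} is also a solution in the sense of~\cite{CLY}.

We assume without loss of generality that
\begin{equation}\tag{A}\label{eq:A}
\text{every state has a path to some AMEC.}
\end{equation}
To arrange this, repeatedly delete the states with no such path, together with
all actions that can lead to them. No AMEC is affected. By \eqref{eq:J} and
induction, a policy in $\Pi^\varphi(s_0)$ avoids everything deleted w.p.1. So
the task is infeasible if $s_0$ is deleted, and otherwise the problem is
unchanged.

\section{Solution for Communicating MDP}\label{sec:comm}
Fix an AMEC $C_j$. For a probability distribution $\gamma$ on its state-action
pairs, put
\[
\lambda(s)=\sum_a\gamma(s,a),\quad q(s,t)=\sum_a\gamma(s,a)P(t\mid s,a).
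\]
Let $\Gamma_j$ be the polytope of those $\gamma$ with
$\sum_sq(s,t)=\lambda(t)$ for all $t$. The convex program of~\cite{CLY} is
\begin{equation}\label{eq:cp}
h_j=\max_{\gamma\in\Gamma_j}F(\gamma),\quad
F(\gamma)=\sum_{s,t}q(s,t)\log\frac{\lambda(s)}{q(s,t)},
\end{equation}
where a summand with $q(s,t)=0$ is zero. In probabilistic terms, draw $(X,U)$
from $\gamma$ and then $Y$ from $P(\cdot\mid X,U)$. The constraint says that
$X$ and $Y$ have the same law, and $F(\gamma)=H(Y\mid X)$.

Each summand of $F$ is non-negative and continuous, and it is concave by the
log-sum inequality. Choosing uniformly among the actions of $C_j$ gives an
irreducible chain. Its stationary state-action distribution $\gamma^\circ$
lies in $\Gamma_j$ and is positive on every pair. In particular,
\eqref{eq:cp} has a maximizer.

\begin{mylem}\label{lem:irr}
Let $\gamma$ be a maximizer of \eqref{eq:cp}. Then $\lambda>0$ on $S_j$, and
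the policy
\begin{equation}\label{eq:muj}
\mu_j(s,a)=\gamma(s,a)/\lambda(s)
\end{equation}
induces an irreducible chain on $S_j$ with entropy rate $h_j$.
\end{mylem}
\begin{proof}
Suppose that an edge $(s,t)$ of $C_j$ has $\lambda(s)>0$ and $q(s,t)=0$. Let
$\gamma_\delta=(1-\delta)\gamma+\delta\gamma^\circ$. It gives this edge mass
$c\delta$ for a constant $c>0$. By concavity and non-negativity, every other
summand of $F$ keeps at least a fraction $1-\delta$ of its value at $\gamma$.
Hence
\[
F(\gamma_\delta)\ge(1-\delta)h_j
+c\delta\log\frac{(1-\delta)\lambda(s)}{c\delta},
\]
which exceeds $h_j$ for small $\delta>0$, a contradiction.

Thus, along any edge, $\lambda(s)>0$ implies $\lambda(t)\ge q(s,t)>0$. By
strong connectivity, $\lambda$ is positive on all states and $q$ on all edges.
The induced matrix $q(s,t)/\lambda(s)$ is therefore irreducible. Its
stationary distribution is $\lambda$, so its entropy rate is $F(\gamma)=h_j$.
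\end{proof}

\section{Upper Bound for Arbitrary Policies}\label{sec:upper}
The index $J$ depends on the entire future, so conditioning on it distorts the
transition probabilities. The next proof rests on the fact that this
distortion vanishes in time averages.

\begin{mylem}\label{lem:upper}
Every $\mu\in\Pi^\varphi(s_0)$ satisfies $\nabla H(s_0,\mu)\le\E[h_J]$.
\end{mylem}
\begin{proof}
Let $K$ be uniform on $\{0,\dots,n-1\}$ and independent of the path. By the
chain rule, and by dropping conditions,
\begin{align*}
H(X_0,\dots,X_n)&\le H(J)+\sum_{k<n}H(X_{k+1}\mid X_k,J)\\
&\le\log m+nH(X_{K+1}\mid X_K,J).
\end{align*}
Take a sequence of $n$ that realizes the upper limit and along which the law
of $(J,X_K,U_K,X_{K+1})$ converges, say to that of $(J,X,U,Y)$. By continuity,
$\nabla H(s_0,\mu)\le H(Y\mid X,J)$. Fix $j$ with $\Pr(J=j)>0$. Given $J=j$,
the limit has three properties.
\begin{enumerate}
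\item $(X,U)$ is a pair of $C_j$, by \eqref{eq:J}.
\item $X$ and $Y$ have the same law. Indeed, by telescoping, the laws of $X_K$
and $X_{K+1}$ differ by at most $1/n$ at each state.
\item Given $(X,U)$, the law of $Y$ is $P(\cdot\mid X,U)$. To see this, fix
$s,a,t$ and put
\[
\Delta_k=\one_{\{X_k=s,U_k=a\}}
\bigl(\one_{\{X_{k+1}=t\}}-P(t\mid s,a)\bigr).
\]
Before conditioning, the $\Delta_k$ are martingale differences bounded by $1$.
They are thus orthogonal, and $\frac1n\sum_{k<n}\Delta_k$ has $L^2$ norm at
most $n^{-1/2}$. So its mean given $J=j$ tends to zero, which is the claim.
\end{enumerate}
Therefore the law $\gamma$ of $(X,U)$ given $J=j$ lies in $\Gamma_j$, and
$H(Y\mid X,J=j)=F(\gamma)\le h_j$. Now average over $j$.
\end{proof}

\section{Solution for General Case}\label{sec:gen}

\subsection{General Ideas}
By the two lemmas, settling in $C_j$ is worth $h_j$, and it remains to decide
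where to settle. This is a stopping problem, with linear program (LP)
\begin{align}
\min_{v\in\mathbb{R}^S}\quad&\textstyle\sum_{s}v(s)\label{eq:lp}\\
\text{s.t.}\quad&v(s)\ge P_av(s),&&s\in S,\ a\in A(s),\label{eq:super}\\
&v(s)\ge h_j,&&1\le j\le m,\ s\in S_j.\label{eq:major}
\end{align}

We need the usual \emph{minimum principle}. If \eqref{eq:super} holds on a
sub-MDP and $s$ minimizes $v$ there, then so does every successor of $s$ in
that sub-MDP. Consequently, $v$ is constant on every end component. Also, by
\eqref{eq:A}, a feasible $v$ attains its minimum on an AMEC, so $v\ge0$. Since
the constant $\max_jh_j$ is feasible, the LP has an optimal solution
$v^\star$.

\subsection{Synthesis Algorithm}
Call an action $a$ \emph{tight} at $s$ if $v^\star(s)=P_av^\star(s)$. Call
$C_j$ \emph{tight} if $v^\star=h_j$ on $S_j$. Let $Z$ be the set of states
that lie in a tight AMEC. For $s\in Z$, let $j(s)$ be the least index of a
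tight AMEC containing $s$. The policy is defined in Algorithm~\ref{alg}.

\begin{algorithm}
\caption{Solution for General MDP}\label{alg}
\KwIn{product MDP $\M$ satisfying \eqref{eq:A}}
\KwOut{stationary policy $\mu^\star$}
for each AMEC $C_j$, get $h_j$ and $\mu_j$ from \eqref{eq:cp} and
\eqref{eq:muj}\;
solve LP \eqref{eq:lp}--\eqref{eq:major} to get $v^\star$\;
at $s\in Z$, let $\mu^\star$ follow $\mu_{j(s)}$\;
at $s\notin Z$, let $\mu^\star$ be uniform on the tight actions\;
\end{algorithm}

\subsection{Correctness Proof}
We first record a certificate of optimality.

\begin{mylem}\label{lem:cert}
Let $v$ satisfy \eqref{eq:super} and \eqref{eq:major}, and let $s_0\in S$.
Then $\nabla H(s_0,\nu)\le v(s_0)$ for all $\nu\in\Pi^\varphi(s_0)$. Suppose
further that $\mu$ is a stationary policy such that
\begin{itemize}
\item[(C1)] $\mathbb{P}^\mu v=v$;
\item[(C2)] every recurrent class of $\mu$ is a set $S_j$ on which
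$\mu=\mu_j$ and $v=h_j$.
\end{itemize}
Then $\mu\in\Pi^\varphi(s_0)$ and $\nabla H(s_0,\mu)=v(s_0)$.
\end{mylem}
\begin{proof}
Under $\nu$, the sequence $\E[v(X_n)]$ is non-increasing by \eqref{eq:super}.
By \eqref{eq:J} and \eqref{eq:major}, w.p.1 $v(X_n)\ge h_J$ for all large $n$.
Lemma~\ref{lem:upper} and Fatou's lemma give
\[
\nabla H(s_0,\nu)\le\E[h_J]\le\lim_n\E[v(X_n)]\le v(s_0).
\]
Under $\mu$, w.p.1 the states visited infinitely often form a recurrent class
$S_j$, which is accepting. By Lemma~\ref{lem:irr} its entropy rate is $h_j$,
the value of $v$ on it. So \eqref{eq:chain} and (C1) give
$\nabla H(s_0,\mu)=\lim_n\E[v(X_n)]=v(s_0)$.
\end{proof}

\begin{mythm}\label{thm:main}
Let $\M$ be a finite product MDP satisfying \eqref{eq:A}. The stationary
policy $\mu^\star$ of Algorithm~\ref{alg} is well defined and solves
Problem~\ref{prob} for every initial state $s_0$, with entropy rate
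$v^\star(s_0)$.
\end{mythm}
\begin{proof}
We claim that from every non-empty $D\subseteq S\setminus Z$, some tight
action can lead out of $D$. If not, lower $v^\star$ by $\delta>0$ on $D$.
Constraints at states outside $D$ remain true. For a tight action at a state
of $D$, both sides of \eqref{eq:super} drop by $\delta$. All other constraints
at states of $D$ were strict; for \eqref{eq:major} this is because $v^\star$
is constant on each $S_j$ and $D$ misses $Z$. So for small $\delta$ we obtain
a better feasible point, a contradiction.

Taking $D=\{s\}$ shows that every $s\notin Z$ has a tight action, so
$\mu^\star$ is well defined. The actions of each $C_j$ are tight as well,
since $v^\star$ is constant on $S_j$. Hence (C1) holds for
$(v^\star,\mu^\star)$.

Let $D$ be a recurrent class of $\mu^\star$. By the claim, $D$ meets $Z$. Let
$j$ be the least value of $j(s)$ on $D\cap Z$. Then $D\cap S_j$ is non-empty,
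and $j(s)=j$ at all its states. So $\mu^\star=\mu_j$ on $D\cap S_j$, and their
common transitions leave neither $D$ nor $S_j$. Since $\mu^\star$ is
irreducible on $D$ and $\mu_j$ is irreducible on $S_j$, we get
$D=D\cap S_j=S_j$. As $C_j$ is tight, (C2) holds, and Lemma~\ref{lem:cert}
applies.
\end{proof}

With the deletion procedure of Section~\ref{sec:prob}, this shows that
Problem~\ref{prob} has a stationary solution whenever
$\Pi^\varphi(s_0)\neq\emptyset$.

\subsection{Complexity}
Algorithm~\ref{alg} solves $m$ convex programs and one LP. The numbers $h_j$
can be irrational, so we check that approximations suffice. We use two
standard consequences of the ellipsoid method~\cite{GLS}. First, rational LPs
can be solved exactly in polynomial time. Second, let $f$ be concave on a
rational polytope, with gradient bounded by $G\ge 2$, and suppose that $f$ and
its gradient can be evaluated to any number of bits in polynomial time. Then a
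rational point of the polytope with value within $\delta$ of the maximum can
be found in time polynomial in the input size, $\log G$ and $\log(1/\delta)$.

\begin{mythm}\label{thm:time}
Let $\M$ satisfy \eqref{eq:A} and have rational transition probabilities, and
let $0<\epsilon<1$. In time polynomial in the size of $\M$ and in
$\log(1/\epsilon)$, one can compute a stationary policy that, from every
state, satisfies $\varphi$ w.p.1 and has entropy rate within $\epsilon$ of the
optimum.
\end{mythm}
\begin{proof}
Let $\delta$ be the largest power of $1/2$ with
$\delta(2+\log|S|)\le\epsilon$. On the polytope
$(1-\delta)\Gamma_j+\delta\gamma^\circ$, the maximum of $F$ is at least
$(1-\delta)h_j\ge h_j-\delta\log|S|$. There $\gamma\ge\delta\gamma^\circ$, and
$\gamma^\circ$ has polynomial bit size because it is the unique solution of a
rational linear system. So the derivatives
\[
\frac{\partial F}{\partial\gamma(s,a)}
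=\sum_{t:\,P(t\mid s,a)>0}P(t\mid s,a)\log\frac{\lambda(s)}{q(s,t)}
\]
are polynomially bounded. Maximize $F$ on this polytope to accuracy $\delta$,
and round the value down by at most $\delta$. This yields a positive rational
$\gamma\in\Gamma_j$ and a rational $\tilde h_j\ge0$ with
$h_j-\epsilon\le\tilde h_j\le F(\gamma)$. The policy $\tilde\mu_j$ given by
\eqref{eq:muj} is irreducible on $S_j$, with entropy rate
$F(\gamma)\ge\tilde h_j$.

Run lines 2--4 with these data, obtaining $\tilde v$ and $\tilde\mu$. The
proof of (C1) and (C2) used only the irreducibility of the $\mu_j$, so both
hold for the new data. As in Lemma~\ref{lem:cert}, $\tilde\mu$ satisfies
$\varphi$ w.p.1 and has entropy rate at least $\tilde v(s_0)$. Finally,
$\tilde v+\epsilon$ is feasible for the exact LP, so the optimum is at most
$\tilde v(s_0)+\epsilon$.
\end{proof}

\subsection{The Level-Based Algorithm}
Lemma~\ref{lem:cert} also certifies the algorithm of~\cite{CLY}. Call a set of
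states \emph{closed} if no edge of $\M$ leaves it. The levels are defined as
follows. The set $L_0$ is the union of the closed MECs. For $k\ge1$, $L_k$ is
the union of the remaining MECs from which all other reachable MECs lie in
$L_0\cup\dots\cup L_{k-1}$. A state in no MEC belongs to $T_k$ if $k$ is the
least index such that all MECs it can reach lie in $L_0\cup\dots\cup L_k$. Put
\[
\hat R_k=L_0\cup T_0\cup\dots\cup T_{k-1}\cup L_k,
\]
and let $\ell$ be the largest index with $L_\ell\ne\emptyset$. The algorithm
solves the problem on $\hat R_0,\hat R_1,\dots$ in turn. It presupposes that
\begin{equation}\tag{H}\label{eq:H}
\text{every $\hat R_k$ is closed, and $\hat R_{\ell+1}=S$.}
\end{equation}

\begin{mythm}\label{thm:level}
If $\M$ satisfies \eqref{eq:A} and \eqref{eq:H}, then the output of
\cite[Algorithm~3]{CLY}, run with basic optimal solutions of its LPs, solves
Problem~\ref{prob} for every initial state.
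\end{mythm}
\begin{proof}
See the Appendix, where the algorithm is restated.
\end{proof}

The use of basic solutions is implicit in~\cite{CLY}, where each LP solution
is taken to have at most one positive action per state.

\section{Case Studies}\label{sec:case}
Property \eqref{eq:H} is asserted in~\cite{CLY} for all MDPs. We show that
each half of it can fail. In both examples $Acc=\{(\emptyset,S)\}$, so every
path satisfies the task and the AMECs are the MECs.

\subsection{Case Study 1}
Let $S=\{1,2,3,4\}$ and $s_0=1$. State $1$ has two actions: a self-loop and a
move to $2$. The other states have one action each. From $2$ the next state is
uniform on $\{1,3\}$, and from $3$ or $4$ it is uniform on $\{3,4\}$. The MECs
are $\{1\}$ and $\{3,4\}$, with values $0$ and $1$. Here $v^\star\equiv1$.
Algorithm~\ref{alg} mixes the two actions at state $1$, reaches $\{3,4\}$
w.p.1, and attains entropy rate $1$.

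The levels are $L_0=\{3,4\}$, $T_0=\emptyset$, $L_1=\{1\}$ and $T_1=\{2\}$. So
$\hat R_1=\{1,3,4\}$ is not closed. Suppose the formulas of~\cite{CLY} are
applied regardless. State $1$ is processed before state $2$ and has no edge to
$L_0$. Its value for leaving is therefore undefined if the self-loop is
selected, and is $0$ otherwise. In the latter case the algorithm stays at
state $1$ forever, and the entropy rate is $0$.

\subsection{Case Study 2}
Add a self-loop action at state $2$. Now $\{1\}$ and $\{2\}$ are distinct MECs
that can reach each other. Their union is not an end component, because the
only action that can lead from $2$ to $1$ can also lead to $3$. Neither MEC
receives a level, so $\hat R_{\ell+1}\ne S$. Algorithm~\ref{alg} again finds
$v^\star\equiv1$ and an optimal policy.

\section{Conclusion}\label{sec:con}
We gave a short proof that, on a finite product MDP with a feasible task, the
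entropy rate is maximized by a stationary policy obtained from one convex
program per AMEC and one LP. Conditioning on the final component replaces the
reduction to stationary policies, and concavity replaces perturbation theory.
The LP replaces the state levels, and it also covers the MDPs on which the
levels break down.

\appendix
We first restate \cite[Algorithm~3]{CLY}. For an MEC $E$, the \emph{stay
value} $v_{\rm stay}$ is the largest $h_j$ with $S_j\subseteq E$, or $-\infty$
if there is none. The \emph{staying policy} follows $\mu_j$ on a maximizing
$S_j$. At the other states of $E$, it uses actions of $E$, found by backward
search, that lead to $S_j$ w.p.1.

The algorithm maintains a policy $\mu$ and a value function $v$. On
$\hat R_0=L_0$ these are the staying policies and the stay values. For
$k=0,\dots,\ell$, it extends them from $R=\hat R_k$ to $Q=T_k\cup L_{k+1}$.
With fixed $\epsilon>0$ and positive weights $\alpha$ on $Q$, it maximizes
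\[
\sum_{s\in Q,\,a}y(s,a)\sum_{t\in R}P(t\mid s,a)\,(v(t)+\epsilon)
\]
over $y\ge0$ subject to, for all $t\in Q$,
\begin{equation}\label{eq:flow}
\sum_ay(t,a)-\sum_{s\in Q,\,a}y(s,a)P(t\mid s,a)\le\alpha(t).
\end{equation}
Let $a^\star(s)$ be the action with $y(s,a)>0$ in a basic optimal solution.
Let $v_{\rm trans}$ solve $v_{\rm trans}(s)=P_{a^\star(s)}v_{\rm trans}(s)$ on
$Q$, with $v_{\rm trans}=v$ on $R$. The states of $L_{k+1}$ with
$v_{\rm stay}\ge v_{\rm trans}$ are \emph{switched}: they receive the staying
policy and the stay value. The other states of $Q$ receive $a^\star$ and
$v_{\rm trans}$.

\begin{proof}[\bf Proof of Theorem~\ref{thm:level}]
By Lemma~\ref{lem:cert} and \eqref{eq:H}, it suffices to show by induction
that \eqref{eq:super}, \eqref{eq:major}, (C1) and (C2) hold on $\hat R_k$.
They hold on $L_0$, since each closed MEC contains an AMEC by \eqref{eq:A},
and $v$ is constant on it. Suppose that they hold on $R=\hat R_k$. Then
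$v\ge0$ on $R$ by the minimum principle.

\emph{Before switching.} Put $w=v+\epsilon$ on $R$. The dual LP minimizes
$\sum_{s\in Q}\alpha(s)w(s)$ subject to $w(s)\ge0$ and $w(s)\ge P_aw(s)$ for
$s\in Q$ and $a\in A(s)$. Both LPs are feasible, by taking $y=0$ and a large
constant $w$ on $Q$. So both have optima; let $w$ be dual optimal. Every state
has a path to a closed MEC, and hence to $R$, so $w>0$ on $Q$.

By complementary slackness, all constraints \eqref{eq:flow} are equalities.
Thus every $s\in Q$ has an action with $y(s,a)>0$. It has exactly one, since a
basic solution has at most $|Q|$ positive entries. Complementary slackness
also gives $w(s)=P_{a^\star(s)}w(s)$.

If $a^\star$ never left some non-empty $D\subseteq Q$, then summing the
equalities \eqref{eq:flow} over $D$ would give $\sum_{t\in D}\alpha(t)\le0$.
So $a^\star$ reaches $R$ w.p.1. The system for $v_{\rm trans}$ therefore has a
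unique solution, namely $w-\epsilon$. In particular, $v_{\rm trans}$ satisfies
\eqref{eq:super} on $R\cup Q$. It is thus constant on each MEC, and MECs are
switched as a whole.

\emph{After switching.} Switching an MEC $E\subseteq L_{k+1}$ raises the value
on $E$ by a constant $d\ge0$. By the definition of the levels, no edge enters
$E$ from the rest of $R\cup Q$. So \eqref{eq:super} and (C1) are unaffected
outside $E$. On $E$, the left side of \eqref{eq:super} gains $d$ and the right
side at most $d$, and (C1) holds because the staying policy remains in $E$.
Constraint \eqref{eq:major} holds because $v\ge v_{\rm stay}$ on $L_{k+1}$ and
$T_k$ meets no AMEC. Finally, since $a^\star$ leaves $Q$ w.p.1, each recurrent
class meets $R$ or a switched MEC. The policy leaves neither, so the class
lies in one of them, and (C2) follows.
\end{proof}

\end{document}
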